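# The Sample Complexity of Dictionary Learning with Greedy Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for dictionary learning assume that each signal receives its best $k$ sparse representation. In practice the representation is usually found by orthogonal matching pursuit (OMP). How many samples does it take to learn a dictionary that works well with this coder?

For $p$ atoms in dimension $n$, we show that the answer at constant accuracy is $\Theta(npk\log p)$, provided $k\ge C$, $p\ge k^C$ and $n\ge Ck\log p$ for an absolute constant $C$. The lower bound holds for every learning algorithm, and exceeds the number of parameters by a factor $k\log p$. It also rules out dimension free guarantees. The proof constructs noisy sparse signals on which OMP misses the noise floor whatever dictionary it uses. We further show that, in the kernel setting, a small Babel function and a Lipschitz feature map do not restore uniform convergence.

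## 1 Introduction

A dictionary $D$ consists of $p$ unit vectors $d_1,\dots,d_p\in\mathbb R^n$, called atoms. The best $k$ sparse representation of a signal $x$ has error
$$h_{H_k,D}(x)=\min_{\|a\|_0\le k}\|Da-x\|.$$
Computing it is NP-hard, so methods such as K-SVD (Aharon et al., 2006) use OMP instead. OMP starts from the residual $r=x$ and makes $k$ steps. Each step selects the atom with the largest *score* $|\langle r,d_i\rangle|$, with ties going to the lowest index. It then replaces $r$ by the component of $x$ orthogonal to all selected atoms. We write $g_D(x)$ for the norm of the final residual.

A learner receives $m$ independent samples from an unknown distribution $\nu$ on the sphere $\mathbb S^{n-1}$. It seeks a dictionary with a small value of
$$E(D)=\mathbb E_{x\sim\nu}\,g_D(x).$$
If it returns $\hat D$, its *excess error* is $\mathbb E\,E(\hat D)-\inf_D E(D)$.

For exact coding, Vainsencher, Mannor and Bruckstein (2011) prove a generalization bound of order $\sqrt{np\log(mk)/m}$ for near orthogonal dictionaries. They also give dimension free and kernel versions. They suggest that such guarantees might be carried over to practical coders, and they propose OMP for the kernel setting. They ask for lower bounds, in particular for unrestricted dictionaries. We determine how far these guarantees can be extended to OMP.

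### 1.1 Background and related work

The upper bounds of Maurer and Pontil (2010), Vainsencher et al. (2011) and Gribonval et al. (2015) concern coders that solve their optimization problem exactly. Lower bounds are known for vector quantization (Bartlett, Linder and Lugosi, 1998), for projective clustering (Bucarelli et al., 2023), and for estimating a generating dictionary (Jung et al., 2016). We know of no published lower bound on the excess error of OMP.

Our problem is an instance of learning the parameters of an algorithm (Gupta and Roughgarden, 2017). The closest work there is by Bartlett, Indyk and Wagner (2022) on learned sketches. Their lower bound for arbitrary learners has the order of the number of parameters. Our upper bound, like theirs, applies the method of Goldberg and Jerrum (1995).

Our lower bound borrows three known devices:

- storing many bits in one real parameter (Koiran and Sontag, 1997; Bartlett, Maiorov and Meir, 1998);
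- sparse superposition codes (Joseph and Barron, 2012);
- bounding a decoding list by extracting nearly independent codewords (Zyablov and Pinsker, 1981).

In classification, a large shattered set already defeats every learner. Here there are no labels, and a single dictionary might handle all the signals of a shattered set. The main task is to exclude this for every dictionary.

## 2 Results

Throughout, $c$, $C$ and $\varepsilon_0$ are positive absolute constants.

**A lower bound for every learner.**

**Theorem 1.** *Let $k\ge C$, $p\ge k^C$, $n\ge Ck\log p$ and $0<\varepsilon\le\varepsilon_0$. If*
$$m\le c\,\frac{npk\log p}{\varepsilon},$$
*then every learner has excess error at least $\varepsilon$ for some distribution on $\mathbb S^{n-1}$. This holds even if the learner may use $p^{1+c}$ atoms and $(1+c)k$ steps, while competing against $p$ atoms and $k$ steps.*

**A matching upper bound.** The following routine estimate is proved in Appendix A.

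**Proposition 1.** *For $2\le k\le p$ and every $\nu$, with $E_m$ the empirical average of $g_D$,*
$$\mathbb E\sup_D|E(D)-E_m(D)|\le C\sqrt{npk\log p/m}.$$

So in the range of Theorem 1, the sample complexity at any fixed accuracy $\varepsilon\le\varepsilon_0$ is $\Theta(npk\log p)$. Empirical risk minimization attains it.

**No dictionary makes greedy coding optimal.** The main ingredient of Theorem 1 is a statement that involves no sampling.

**Theorem 2.** *For $k,p,n$ as in Theorem 1, there are a distribution $\nu$ and a dictionary $D_0$ such that $E(D)\ge\mathbb E_\nu h_{H_k,D_0}+\varepsilon_0$ for every dictionary $D$.*

**Feature spaces.** The proof of Theorem 1 lets the learner's atoms lie in any Hilbert space containing $\mathbb R^n$. Taking $n$ large gives the following.

**Corollary 1.** *Fix $k\ge C$ and $p\ge k^C$. For every $m$, every learner has excess error at least $\varepsilon_0$ for some distribution on the unit sphere of $\ell_2$.*

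The dictionaries behind these results are highly coherent. For exact coding, a Lipschitz feature map on a bounded subset of $\mathbb R$ and a small Babel function give a generalization gap of $O(\sqrt{\log m/m})$ (Vainsencher et al., 2011). For OMP they do not. Recall that for $k=2$ the relevant Babel function is $\mu_1(D)=\max_{i\ne j}|\langle d_i,d_j\rangle|$.

**Proposition 2.** *Let $k=2$, $p=3$ and $0<\delta\le1/5$. There are a bounded set $\mathcal R\subset\mathbb R$ and a Lipschitz map $\phi$ from $\mathcal R$ to the unit sphere of $\ell_2$ with the following property. For every $m$ there is a distribution on $\phi(\mathcal R)$ such that, for every sample of size $m$, some $D\subset\phi(\mathcal R)$ with $\mu_1(D)\le\delta$ has $E(D)\ge E_m(D)+\delta/50$.*

**Plan of the proof.** Section 3 constructs noisy codewords that no greedy coder can decode. It then adds to each signal a constant number of extra coordinates. One of these holds the name of the codeword deep in its digits, and no coder has enough steps to search most of them. Section 4 builds a dictionary that looks up the correct coordinate in a table of $\Omega(npk\log p)$ entries. Each sample reveals at most one entry.

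## 3 Convex cells of greedy coders

Fix a large absolute constant $\rho$, and put
$$\lambda=\rho^{-1.8},\qquad\gamma=\rho^{-1.6},\qquad\chi=\rho^{-1.2}.$$
In the sequence $(\log\rho)/\rho^2,\ \lambda,\ \gamma,\ \chi,\ 1/\rho$, each term is then as small a multiple of the next as we wish. Define further constants
$$\sigma_0=e^{-5\gamma},\qquad\sigma_1=e^{-4\gamma},\qquad\sigma_2=e^{-3\gamma},$$
$$\varepsilon_0=\frac{\gamma}{20\rho},\qquad\varepsilon_1=\frac{\varepsilon_0}{10},\qquad\beta=\frac{\lambda}{10\log\rho},\qquad L=\Big\lceil\frac5{\beta\varepsilon_1}\Big\rceil.$$

Assume that $p\ge k^{1/\beta}$ and that $k$ is large. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in all other data. Let $q$ be the largest odd integer not exceeding $p/k^2$, and put
$$T=\lfloor\beta k\rfloor,\qquad K=k-2T-2L-4,\qquad M_0=q^K.$$
Let $d$ be the least integer with $M_0\le(\rho e^{-\lambda})^d$. Then $d=\Theta(k\log p)$, and
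$$\rho^de^{-2\lambda d}\le M_0\le\rho^de^{-\lambda d},\qquad k=o(d),\qquad\log p=o(d).\tag{3.1}$$

The learner may use up to $p'=\lfloor p^{1+\beta}\rfloor$ atoms and $k'=\lfloor(1+\beta)k\rfloor$ steps. Put $M=(2p')^{k'}$. Since $\log M\le(1+3\beta)k\log p$ and $\log M_0\ge(1-6\beta)k\log p$,
$$M_0\le M\le M_0^{1+10\beta}\le M_0e^{\lambda d}.\tag{3.2}$$

The *path* of OMP records each selected index and the sign of its correlation, with zero counted as positive.

**Fact 1.** *The signals whose path begins with a given sequence form a convex set.*

Indeed, given the earlier choices, the residual is linear in $x$. The next choice is then specified by strict and weak linear inequalities.

**Definition 1.** A *convex tree* is a complete $2p'$-ary tree of depth $k'$ in which each node carries a convex, possibly empty, cell in $\mathbb R^d$. The root carries $\mathbb R^d$, and the children of a node partition its cell. Each leaf also carries a subspace of dimension at most $k'$. We write $V(y)$ for the subspace of the leaf whose cell contains $y$.

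### 3.1 An evenly spread code

A *word* is a string $\omega$ of $K$ symbols from an alphabet of size $q$. Given vectors $f_{t,c}\in\mathbb R^d$, its codeword is $z(\omega)=\sum_{t=1}^Kf_{t,\omega_t}$.

**Lemma 1.** *There are vectors with $\|f_{t,c}\|\le2\rho/\sqrt K$ and a set $\Omega$ of $(1-o(1))M_0$ words such that:*

1. *$\rho/2\le\|z(\omega)\|\le\rho e^\lambda$ for all $\omega\in\Omega$;*
2. *each ball of radius $1$ contains $z(\omega)$ for at most $e^{\lambda d}$ words $\omega\in\Omega$.*

*Proof.* Draw the $f_{t,c}$ independently from $N(0,\frac{\rho^2}{Kd}I)$. Put $\omega$ in $\Omega$ if, for every nonempty $U\subset[K]$, the quantity $\|\sum_{t\in U}f_{t,\omega_t}\|^2$ is within a factor $1\pm\lambda/4$ of $\rho^2|U|/K$. This gives part 1.

Both $2^K$ and $Kq$ are $e^{o(d)}$. By chi-square tail bounds and Markov's inequality, the bounds on $\|f_{t,c}\|$ and $|\Omega|$ therefore hold with probability $1-o(1)$.

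Let $\ell$ be a large constant. In a sequence of at most $\ell$ words, call a position of a word *fresh* if no earlier word has the same symbol there. Given the earlier words, at most $\ell^Kq^{\alpha K}$ words have at most $\alpha K$ fresh positions. For $\alpha_0=4/\rho^2$, this count is below $e^{\lambda d}$.

So if part 2 fails, some unit ball contains codewords of $\omega^1,\dots,\omega^\ell\in\Omega$, each having at least $\alpha_0K$ fresh positions. Fix a $\lambda/8$-net of the unit ball, of size at most $(24/\lambda)^d$. After enlarging the radius to $e^{\lambda/8}$, we may assume that the center is $z(\omega^1)$ plus a net point.

Fix the words and the net point. For $i\ge2$, condition on the vectors used by the earlier words, and suppose $\omega^i$ has $\alpha K$ fresh positions. Its fresh vectors sum to a $N(0,\frac{\alpha\rho^2}{d}I)$ vector. On the values compatible with $\omega^i\in\Omega$, the density of this sum is at most
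$$(2\pi\alpha\rho^2/d)^{-d/2}e^{-(1-\lambda/4)d/2}.$$
The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence the conditional probability that $\omega^i\in\Omega$ and that $z(\omega^i)$ lies in the enlarged ball is at most $(e^{\lambda/4}/(\rho\sqrt\alpha))^d$.

Multiplying by the number of choices of $\omega^i$ gives at most $e^{\psi(\alpha)d+o(d)}$, where
$$\psi(\alpha)=\alpha(\log\rho-\lambda)-\log(\rho\sqrt\alpha)+\lambda/4.$$
The function $\psi$ is convex, and it is at most $-3\lambda/4$ at both $\alpha_0$ and $1$. Summing over $\alpha$, each word after the first contributes a factor of at most $e^{-\lambda d/2}$. Part 2 thus fails with probability at most
$$M_0(24/\lambda)^de^{-(\ell-1)\lambda d/2},$$
which is $o(1)$ when $\ell$ is large enough. ∎

Fix such a code. Let $Y=z(\omega)+w$, where $\omega$ is a uniform word and $w$ is independent and uniform in the ball $B(0,\sigma_0)$.

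### 3.2 Convex trees miss the noise floor

The noise balls around the codewords have, in total, nearly all the available volume. A convex cell that captures many of them must also contain the space between them. The next proof shows that there is not enough room for this.

**Lemma 2.** *For every convex tree, $\Pr[\operatorname{dist}(Y,V(Y))\le\sigma_1]=o(1)$.*

*Proof.* Normalize volume so that the unit ball has volume $1$. We use two elementary facts:

- Two balls of radius $\sigma$ whose centers are $s$ apart intersect inside a ball of radius $\sqrt{\sigma^2-s^2/4}$.
- A cap at distance $s$ from the center of a ball of radius $\sigma$ lies in a ball of radius $\sqrt{\sigma^2-s^2}$.

We consider only words in $\Omega$, so that $\|Y\|\le2\rho$.

*Step 1: a small error nearly identifies the word.* For each leaf, take a $\gamma/2$-net of the ball of radius $2\rho$ in its subspace. It has $e^{o(d)}$ points. If $\operatorname{dist}(Y,V(Y))\le\sigma_1$, then $Y$ is within $\sigma_2$ of a net point $y$ of its leaf.

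For $1\le s\le3$, a ball of radius $s$ can be covered by $d^{O(1)}s^d$ unit balls (Rogers, 1963). By Lemma 1, it contains the codewords of at most $e^{\lambda d+o(d)}s^d$ words. Split the distances in $[1,2]$ into intervals of length $1/d$, and use $s\sqrt{\sigma_2^2-s^2/4}\le\sigma_2^2$. For each fixed $y$ this gives
$$\Pr\big[\|Y-y\|\le\sigma_2,\ \|z(\omega)-y\|>1\big]\le\frac{e^{\lambda d+o(d)}}{M_0}\Big(\frac{\sigma_2^2}{\sigma_0}\Big)^d=\frac{e^{(\lambda-\gamma)d+o(d)}}{M_0}.$$
By (3.2), the sum over all leaves and net points is $o(1)$.

Define the *list* of a leaf as the set of words whose codewords lie within $1$ of its net. It has at most $e^{2\lambda d}$ members. It remains to bound the probability that $\omega$ is in the list of the leaf containing $Y$.

Call a listed word *decoded* at a leaf if the leaf's cell contains at least a fraction $e^{-4\lambda d}$ of $B(z(\omega),\sigma_0)$. There are at most $M_0e^{3\lambda d}$ pairs of a leaf and a listed word. The pairs that are not decoded therefore have total probability at most $e^{-\lambda d}$. So it suffices to show that only $o(M_0)$ words are decoded at any leaf.

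*Step 2: move up the tree.* Since $\log p'=o(d)$, there is a level at which each node has between $e^{2\chi d}$ and $e^{3\chi d}$ leaves below it. This level has at most $M_0e^{(\lambda-2\chi)d}$ nodes.

For a cell $A$ at this level, let $N_A$ count the words decoded at leaves below it. Then $N_A\le e^{4\chi d}$. Cells with $N_A\le e^{\chi d}$ account for $o(M_0)$ words in total. Now fix a cell with $N_A>e^{\chi d}$.

*Step 3: convexity creates additional centers.* Let $Z$ be a maximal $1$-separated subset of the codewords counted by $N_A$. By Lemma 1, $|Z|\ge N_Ae^{-\lambda d}$.

We claim that some $Z'\subset Z$ with $|Z'|\ge|Z|^{1/2}$ is $s$-separated and has diameter at most $4s\sqrt\rho$, for some $s\ge1$. Take a maximal $\sqrt\rho$-separated subset of $Z$. If it has at least $|Z|^{1/2}$ points, use it with $s=\sqrt\rho$. Otherwise some ball of radius $\sqrt\rho$ contains at least $|Z|^{1/2}$ points of $Z$, and we use those with $s=1$.

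Put $\theta=1/(16s\sqrt\rho)$ and consider the centers
$$\mu=(1-\theta)z+\theta z',\qquad z\in Z,\ z'\in Z'.$$
Centers with different $z$ are at least $1-\theta-1/4\ge1/2$ apart. Centers with the same $z$ are at least $\theta s=1/(16\sqrt\rho)$ apart. Their number is between $|Z|^{3/2}$ and $e^{8\chi d}$.

By convexity,
$$A\cap B(\mu,\sigma_0)\supset(1-\theta)\big(A\cap B(z,\sigma_0)\big)+\theta\big(A\cap B(z',\sigma_0)\big).$$
The Brunn–Minkowski inequality then shows that $A$ contains at least a fraction $e^{-4\lambda d}$ of every ball $B(\mu,\sigma_0)$.

*Step 4: count volume.* The fraction of $B(\mu,\sigma_0)$ covered by the balls around the other centers is at most
$$e^{8\chi d}e^{-d/(2048\rho)}\le e^{-5\lambda d}.$$
Also $\|\mu\|\le\rho e^\lambda$. A point $\mu+w$ of this ball can therefore lie outside $B(0,\rho e^{2\lambda})$ only if $\langle w,\mu/\|\mu\|\rangle\ge\lambda\rho/4$. Such points form a fraction at most $e^{-\lambda^2\rho^2d/32}\le e^{-5\lambda d}$.

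Removing both parts leaves disjoint subsets of $A\cap B(0,\rho e^{2\lambda})$. Hence
$$\operatorname{vol}\big(A\cap B(0,\rho e^{2\lambda})\big)\ge\tfrac12|Z|^{3/2}e^{-4\lambda d}\sigma_0^d\ge N_Ae^{\chi d/3}.$$
Cells at one level are disjoint. Summing over the cells with $N_A>e^{\chi d}$ and using (3.1) gives
$$\sum_AN_A\le\rho^de^{(2\lambda-\chi/3)d}\le M_0e^{(4\lambda-\chi/3)d}=o(M_0).\qquad∎$$

*Proof of Theorem 2.* Let $\nu$ be the law of $Y/\|Y\|$, and let $D_0$ contain the $Kq\le p$ normalized vectors $f_{t,c}$. Then $h_{H_k,D_0}(Y)\le\sigma_0$.

By Fact 1, any dictionary $D$ defines a convex tree. The subspace of a leaf is the projection onto $\mathbb R^d$ of the span of its selected atoms, so $g_D(Y)\ge\operatorname{dist}(Y,V(Y))$.

Both errors are homogeneous in the signal. With probability $1-o(1)$, their normalized difference is at least $(\sigma_1-\sigma_0)/(2\rho)\ge2\varepsilon_0$. It is always at least $-1$. ∎

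### 3.3 Hiding the word in the signal

Use the alphabet $\{-(q-1)/2,\dots,(q-1)/2\}$. Almost every number in $(-\frac12,\frac12)$ has a unique expansion $\sum_{t\ge1}c_tq^{-t}$ with these digits. We define laws for a pair $(Y,u)$, where $u\in(-\frac12,\frac12)^L$.

- Under $P_0$, the vector $u$ is uniform and independent of $(\omega,w)$.
- Under $P_a$, for $a\in[L]$, it is uniform subject to digits $T+1,\dots,T+K$ of $u_a$ being $\omega$.

The law of $(\omega,w)$ is the same in all cases.

**Lemma 3.** *Let $x(Y,u)$ be an affine map into a Hilbert space containing $\mathbb R^d$, whose component in $\mathbb R^d$ is $Y$. For every dictionary with at most $p'$ atoms, run for at most $k'$ steps,*
$$\frac1L\sum_{a=1}^LP_a\big[g_D(x(Y,u))>\sigma_1\big]\ge1-\varepsilon_1-o(1).$$

*Proof.* Say that $(Y,u)$ *fails* if $Y$ is farther than $\sigma_1$ from the projection onto $\mathbb R^d$ of the span of the selected atoms. Failure implies $g_D>\sigma_1$. Applying Lemma 2 for each fixed $u$ gives $P_0[\text{failure}]=1-o(1)$.

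Now condition on $(\omega,w)$. The paths partition the cube of values of $u$ into at most $M$ convex cells, and the failing $u$ form a union of cells. In this proof, volume is Lebesgue measure.

Let $A$ be a cell of positive volume, with width $W_a$ in coordinate $a$. Let $F(s)$ be the volume of its section at $u_a=s$. The function $F$ is unimodal by the Brunn–Minkowski inequality. Taking cones over a section gives $\max F\le L\operatorname{vol}(A)/W_a$.

The constraint on $u_a$ has period $q^{-T}$. So $P_a[A\mid\omega,w]$ is an average of Riemann sums for $\int F$ with mesh $q^{-T}$. Each such sum has error at most $2q^{-T}\max F$. Consequently
$$W_a\ge q^{-T/2}\quad\Longrightarrow\quad P_a[A\mid\omega,w]\ge(1-2Lq^{-T/2})\operatorname{vol}(A).\tag{3.3}$$

Cells of volume below $M^{-2}$ have total volume at most $1/M$. For any other cell, $\operatorname{vol}(A)\le\prod_aW_a$ shows that the number of coordinates with $W_a<q^{-T/2}$ is at most
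$$\frac{4\log M}{T\log q}\le\frac5\beta\le\varepsilon_1L.$$
Average (3.3) over $a$, sum over the failing cells, and integrate over $(\omega,w)$. ∎

## 4 On dictionaries that store a table

We describe atoms before normalization. Each newly introduced space is orthogonal to all earlier ones. Here $n,p,k$ are fixed, and implied constants may depend on them and on previously chosen parameters.

**Fact 2.** *Let $b_0,\dots,b_t$ be orthonormal, and put $\alpha_s=\langle\bar x,b_s\rangle$, with $\alpha_t>0$. Let $y,v_0,\dots,v_t$ be orthogonal to $\bar x$ and to all $b_s$. Suppose that on the signal $\bar x+\eta y$ the atoms $b_s+\eta v_s$, $s<t$, have been selected. Then the score of $b_t+\eta v_t$ is*
$$\alpha_t+\frac{\eta^2}{2\alpha_t}\big(\|R\|^2-\|R-\alpha_tv_t\|^2\big)+O(\eta^4),\qquad R=y-\sum_{s<t}\alpha_sv_s.$$
*If the atoms have further terms $\kappa\eta^2f_s$, with the $f_s$ orthogonal to $y$ and to all the $b$'s and $v$'s, the score changes by $\kappa\eta^2\langle\bar x,f_t\rangle+O(\eta^4)$.*

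To see this, note that the least squares coefficients are $\alpha_s+O(\eta^2)$. The inner product of the residual with the new atom is therefore $\alpha_t+\eta^2(\langle R,v_t\rangle+\kappa\langle\bar x,f_t\rangle)+O(\eta^4)$. Now divide by the atom's norm, which is $1+\eta^2\|v_t\|^2/2+O(\eta^4)$.

We call $R$ the *register*. Among atoms sharing $b_t$, OMP chooses the vector $\alpha_tv_t$ nearest to the register and subtracts it.

### 4.1 Reading the word when its location is known

Take orthonormal vectors $b_0,\dots,b_{T+K+1}$, $e_0$, and $e_a,e'_a$ for $a\in[L]$. Let $W=\operatorname{span}\{e_a,e'_a:a\in[L]\}$ and $\alpha_t=2^{-T-1-t}$. Renumber the positions of the code as $T+1,\dots,T+K$, and put $f_{t,c}=0$ for $t\le T$. The signal is
$$x^{\rm read}=Y+3\rho e_0+\sum_{t=0}^{T+K+1}\alpha_tb_t+\eta\sum_{a=1}^Lu_ae'_a.$$
There are four kinds of atoms.

- *Pointers:* $b_0-\frac{\eta}{\alpha_0}(k+1)e_a$, for $a\in[L]$.
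- *Layer $t$*, for $1\le t\le T+K$: the atoms $b_t+\frac{\eta}{\alpha_t}(e_a+cq^{-t}e'_a)+\kappa\eta^2f_{t,c}$, for $a\in[L]$ and every digit $c$.
- *Cleaners:* an orthonormal basis of $W\oplus\operatorname{span}(b_{T+K+1})$, each member having inner product $(2L+1)^{-1/2}$ with $b_{T+K+1}$.
- *The closing atom:* $\sum_{t=T+1}^{T+K}b_t-3\kappa\eta^2\rho e_0$.

Under $P_a$, call an outcome *regular* if $\omega\in\Omega$ and $u_a$ is at least $\varepsilon_1q^{-T-K}/2$ from the endpoints of the interval determined by its first $T+K$ digits. An outcome is regular with probability at least $1-\varepsilon_1-o(1)$.

**Lemma 4.** *Choose $\kappa$ small enough, and then $\eta$ small enough. On every regular outcome of $P_a$, the pointers tie for the largest initial score. If pointer $a$ is selected, OMP goes on to select one atom from each layer, then all the cleaners, and then the closing atom. At each of these steps, the prescribed atoms beat all others by a margin that is uniform over the outcomes. The final error is at most $\sigma_0+\gamma/8$.*

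*Proof.* The pointers tie by symmetry. As $\eta\to0$, the current layer has scores tending to $\alpha_t$, where the pointers count as layer $0$. Earlier layers have scores tending to $0$. Later layers and cleaners have limiting scores at most $\alpha_t/2$, and the closing atom at most $2\alpha_t/\sqrt K$. So the layers are visited in order.

Before layer $t\ge1$, the register has coordinate $k+2-t\ge2$ along $e_a$, and $0$ along the other $e_{a'}$. By induction, its coordinate along $e'_a$ is $u_a$ with the first $t-1$ digits removed. Its other coordinates are unchanged.

The digit term of a candidate atom changes the squared distance in Fact 2 by at most $1$ in absolute value. Using the index $a$ lowers that squared distance by at least $4$ relative to other indices. So the nearest candidate has index $a$, and its $c$ is the next digit of $u_a$. Regularity gives this choice a uniform margin, which survives the term $\kappa\langle Y,f_{t,c}\rangle$ when $\kappa$ is small.

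After the layers, each unused cleaner has limiting score $\alpha_{T+K+1}/\sqrt{2L+1}$, and all other scores tend to $0$. So all the cleaners are selected next.

Write $f_t$ for the code vector selected in layer $t$. Then $\sum_tf_t=z$, where $z=z(\omega)$. The selected span now contains $W$, $b_{T+K+1}$, $b_0$ and every $b_t+\kappa\eta^2f_t$. Its residual $r$ tends to $Y+3\rho e_0$ and satisfies $\langle r,b_t\rangle=-\kappa\eta^2\langle r,f_t\rangle$.

Pointers and cleaners now have score $0$. Divide the other scores by $\kappa\eta^2$ and let $\eta\to0$. A layer atom gives
$$|\langle Y,f_{t,c}-f_t\rangle|\le8\rho^2/\sqrt K.$$
Since $\langle Y,z\rangle\ge\|z\|^2-\|z\|\ge0$, the closing atom gives
$$(\langle Y,z\rangle+9\rho^2)/\sqrt K\ge9\rho^2/\sqrt K.$$
So the closing atom is selected. Subtracting it from $\sum_{t=T+1}^{T+K}(b_t+\kappa\eta^2f_t)$ shows that the final span contains $z+3\rho e_0$. The error is therefore at most $\|w\|+O(\eta^2)$. ∎

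### 4.2 Looking up the location

Fix $\kappa$ and $\eta$. Let $B=\lfloor\log_L\sqrt p\rfloor$, $J=\lfloor p/2\rfloor$ and $n_1=\lfloor n/2\rfloor$. A *tag* is a tuple $(j,l,t,i)\in[J]\times[n_1]\times[T]\times[B]$. A *table* $\mathcal T$ assigns an element of $[L]$ to each tag. The number of tags is
$$N=Jn_1TB\ge c\,npk\log p.$$

**Lemma 5.** *Each tag can be given a vector $x^{\rm tag}$ of norm at most $2$, orthogonal to the space of Section 4.1, so that the following holds. For every table $\mathcal T$ there is a dictionary $D_{\mathcal T}$ of $p$ atoms in $\mathbb R^n$ with*
$$g_{D_{\mathcal T}}(x^{\rm read}+x^{\rm tag})\le\sigma_0+\gamma/4$$
*for every tag and every regular outcome of $P_{\mathcal T({\rm tag})}$. All these dictionaries share an atom $x_0$.*

*Proof.* Let $\iota$ be a bijection from $[L]^B$ to $\{0,\dots,L^B-1\}$, and put $Q=4L^B$. Encode the table by the numbers
$$\theta_{jl}=\sum_{t=1}^T\iota\big(\mathcal T(j,l,t,\cdot)\big)Q^{-t}\in[0,1].$$
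In a space with orthonormal basis $y_1,\dots,y_{n_1+1}$, choose unit vectors $\bar\theta_j$ with $\langle\bar\theta_j,y_l\rangle=\theta_{jl}/\sqrt{n_1}$ for $l\le n_1$. Choose distinct unit vectors $s_1,\dots,s_J$ in a plane. Take further orthonormal vectors $b'_0,\dots,b'_T$, $v$, and $o_{t,i,a}$ for $(t,i,a)\in[T]\times[B]\times[L]$.

For small $\tau>0$, put
$$\Gamma=\sqrt{1+\tau^2+\tau^4},\qquad A_0=\frac{1+\tau^2}{\Gamma},\qquad A_1=\frac{\tau^4}{\Gamma\sqrt{n_1}}.$$
With a further small parameter $\xi$, the tag $(j,l,t^*,i^*)$ receives the vector
$$x^{\rm tag}=\sum_{t=0}^T2^{-t}b'_t+\tau s_j+\tau^2y_l+\xi\Big(-\frac{A_0}{A_1}v+2\sum_{a=1}^Lo_{t^*,i^*,a}\Big).$$

Modify the dictionary of Section 4.1 as follows.

- Add the *storage atoms* $(b'_0+\tau s_j+\tau^2\bar\theta_j)/\Gamma-\xi v/A_1$, for $j\in[J]$.
- For each $t\in[T]$, add a *table layer* consisting of the atoms
$$b'_t+\xi2^t\Big(\iota(c)Q^{-t}v-\sum_{i=1}^Bo_{t,i,c_i}\Big),\qquad c\in[L]^B.$$
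- Replace each normalized pointer $d_a$ by the $TB$ copies $d_a+\xi o_{t,i,a}$.

We choose $\tau$ small and then $\xi$ small, uniformly over the finitely many tags and tables.

The first step selects storage atom $j$, because $\tau^2\langle s_j,s_{j'}\rangle$ dominates the differences between storage scores. As $\xi\to0$, its coefficient tends to $A_0+A_1\theta_{jl}$. Apply Fact 2 with $\xi$ in place of $\eta$. The register now has coordinate exactly $\theta_{jl}$ along $v$. From here on, storage atoms have limiting scores $O(\tau)$.

The table layers follow in order, since their limiting scores $2^{-t}$ decrease and exceed those of all atoms from Section 4.1. Within a layer, the $o$ coordinates contribute the same squared distance for every $c$. The part of $\theta_{jl}$ after digit $t$ is at most $Q^{-t}/4$. So layer $t$ selects $c=\mathcal T(j,l,t,\cdot)$, removes that digit, and adds $1$ to each register coordinate $o_{t,i,c_i}$.

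After the last table layer, the coordinate $o_{t^*,i^*,a}$ with $a=\mathcal T(j,l,t^*,i^*)$ equals $3$. All other $o$ coordinates are at most $2$. The original pointers tie exactly, so by Fact 2 the next step selects a copy of pointer $a$.

As $\xi\to0$ and then $\tau\to0$, all later scores converge uniformly to those in Lemma 4, and the scores of storage and table atoms tend to $0$. Here we use that projection onto the span of linearly independent vectors is continuous. The margins in Lemma 4 therefore preserve the rest of the run, and the final error is at most $\sigma_0+\gamma/4$.

The number of steps is
$$1+T+1+(T+K)+(2L+1)+1=k.$$
The number of atoms is
$$J+TL^B+TBL+(T+K)Lq+2L+2=p/2+o(p).$$
We fill the remaining places with copies of a vector $x_0$ orthogonal to everything else. The dimension used is $n_1+O(k\log p)$ with an absolute implied constant, which is at most $n$. ∎

### 4.3 Proof of Theorem 1

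For a table $\mathcal T$, define $\nu_{\mathcal T}$ as follows. With probability $1-\varepsilon/\varepsilon_0$, output $x_0$. Otherwise choose a uniform tag, draw $(Y,u)$ from $P_{\mathcal T({\rm tag})}$, and output the normalization of $x=x^{\rm read}+x^{\rm tag}$.

Choose $\mathcal T$ uniformly at random, and suppose $m\le\varepsilon_1\varepsilon_0N/\varepsilon$. Consider a fresh signal, conditioned on being of the tagged kind. Its tag occurs in the sample with probability at most $m\varepsilon/(\varepsilon_0N)\le\varepsilon_1$. If it does not occur, its table entry is uniform on $[L]$ and independent of $\hat D$.

For a fixed tag, $x$ is an affine function of $(Y,u)$ that does not depend on the table. So Lemma 3 applies to $\hat D$. Together with Lemma 5, it shows that with probability at least $1-4\varepsilon_1$,
$$g_{\hat D}(x)>\sigma_1,\qquad g_{D_{\mathcal T}}(x)\le\sigma_0+\gamma/4,\qquad\|x\|\le5\rho.$$
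Since $\sigma_1-\sigma_0\ge3\gamma/4$, the normalized errors then differ by at least $\gamma/(10\rho)=2\varepsilon_0$. Their difference is always at least $-1$, so its mean is at least
$$2\varepsilon_0(1-4\varepsilon_1)-4\varepsilon_1\ge\varepsilon_0.$$

On $x_0$, the dictionary $D_{\mathcal T}$ has error $0$. Hence $E(\hat D)-E(D_{\mathcal T})$ has mean at least $\varepsilon$ over the table and the sample. Some fixed table therefore gives excess error at least $\varepsilon$. ∎

## 5 Greedy coding in feature spaces

*Proof of Proposition 2.* Take unit vectors $a,b,c$ with $\langle a,b\rangle=\langle a,c\rangle=\delta/2$ and $\langle b,c\rangle=0$. Let $z$ be the vector in their span whose inner products with them are $1$, $1$ and $1-\delta/4$. Then $\|z\|^2\le3/(1-\delta)\le4$.

On the signal $z$, the first step is a tie between $a$ and $b$.

- After $b$, OMP selects $c$. The projection has squared norm $1+(1-\delta/4)^2$.
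- After $a$, OMP selects $b$. The projection has squared norm $1+\frac{1-\delta/2}{1+\delta/2}$.

The first value exceeds the second by at least $0.4\delta$. So starting with $a$ increases the normalized error by at least $\delta/20$.

Let $e_1,e_2,\dots$ be orthonormal and orthogonal to $a,b,c$. Let $x_i$ be the normalization of $z+2^{-i}e_i$. Enumerate as $v_1,v_2,\dots$ the finite combinations of the $e_i$ with coefficients $\pm1$. Let $a_r$ be the normalization of $a+\eta_rv_r$. Choose $\eta_r>0$ so small that $\eta_r\|v_r\|\le2^{-r}$ and, for every $i$ in the support of $v_r$, the number $\langle x_i,a_r-b\rangle$ has the sign of $\langle v_r,e_i\rangle$. This is possible because normalization has only a second order effect.

Define $\phi(2^{-i})=x_i$, $\phi(1+2^{-r})=a_r$, $\phi(2)=b$ and $\phi(3)=c$. The two sequences are within $O(2^{-i})$ and $O(2^{-r})$ of their limits, so $\phi$ is Lipschitz.

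Let $\nu$ be uniform on $x_{i_0+1},\dots,x_{i_0+2m}$. Given a sample, choose $v_r$ with coefficient $-1$ on the sampled indices and $+1$ on the other indices in this range. Take $D=(a_r,b,c)$, which has $\mu_1(D)\le\delta$. OMP starts with $b$ on every sampled signal. It starts with $a_r$ on the unsampled signals, which have mass at least $1/2$.

As $i_0\to\infty$, we have $x_i\to z/\|z\|$ and $a_r\to a$, uniformly over samples. The errors thus tend to the two values computed above. For large $i_0$, this gives $E(D)-E_m(D)\ge\delta/50$. ∎

## 6 Conclusions

In the range of Theorem 1, learning a dictionary for OMP takes on the order of $k\log p$ samples per parameter. No regularizer and no choice of learning algorithm removes this factor. A guarantee that carries exact-coding rates over to OMP must therefore restrict the distribution, the competing dictionaries or the coder.

The result has limits. Its constants are very large, and it does not cover small $k$ or $p$ proportional to $k$. The dependence on accuracy is determined only between $1/\varepsilon$ and $1/\varepsilon^2$.

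The competing dictionaries also need high precision. This is unavoidable, since a class described by $b$ bits per entry has sample complexity $O(npb/\varepsilon^2)$. They are far from orthogonal as well. Proposition 2 shows that near orthogonality does not restore the kernel bounds, but we leave open the minimax rate for OMP over near orthogonal dictionaries in $\mathbb R^n$.

## Appendix A: the upper bound

We use the following theorem of Goldberg and Jerrum (1995). Suppose a class has $N$ real parameters, and membership is a Boolean function of $s$ polynomial equalities and inequalities of degree at most $\Delta$. Then its VC dimension is $O(N\log(\Delta s))$.

For $S\subset[p]$ with $|S|\le k$, define
$$\Delta_S=\det(D_S^\top D_S),\qquad r_S=\Delta_Sx-D_S\operatorname{adj}(D_S^\top D_S)D_S^\top x.$$
Until all scores vanish, the selected atoms are linearly independent and the residual is $r_S/\Delta_S$. Once all scores vanish, the residual no longer changes. So the event $g_D(x)>y$, for $y\ge0$, is determined by the signs of
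$$\langle r_S,d_i\rangle,\qquad\langle r_S,d_i\rangle^2-\langle r_S,d_j\rangle^2,\qquad\|r_S\|^2-y^2\Delta_S^2.$$
These are $p^{O(k)}$ polynomials of degree $O(k)$, and $D$ has $np$ entries. The class $\{g_D\}$ therefore has pseudo-dimension $O(npk\log p)$.

A class of $[0,1]$-valued functions of pseudo-dimension $v$ has expected uniform deviation $O(\sqrt{v/m})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This proves Proposition 1. ∎
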